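\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bF}{\bm{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\avg}[1]{\big\langle #1\big\rangle}

\title{A Short Proof of the Complexity Bounds for SARAH-Compositional}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
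\maketitle

\begin{abstract}
SARAH-Compositional minimizes a smooth non-convex composition of two expectations by running three recursive estimators. Yuan, Lian and Liu (2019) stated that its oracle complexity is $\cO(n+m+(n+m)^{1/2}\ep^{-2})$ in the finite-sum case and $\cO(\ep^{-3})$ in the online case. Their analysis uses an unproved bound on the Jacobian estimator, and related works avoid this difficulty by using different algorithms. We prove both rates for the unmodified algorithm in about a page. The proof charges the excess size of the Jacobian estimator to its own tracking error, so that one variance lemma handles all three recursions. The original theorems also prescribe a stepsize for every choice of mini-batch sizes. We show by a one-dimensional example that they are false in this generality, and we prove them with a corrected stepsize. The original single-sample stepsize and oracle count are recovered outside an event of small probability.
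\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this paper is the compositional problem
\begin{equation}\label{eq:problem}
\min_{x\in\RR^d}\ \Phi(x)=f(g(x)),\qquad f(y)=\EE_i f_i(y),\qquad g(x)=\EE_j g_j(x),
\end{equation}
with smooth, possibly non-convex components $f_i:\RR^l\to\RR$ and $g_j:\RR^d\to\RR^l$. In the \emph{finite-sum case}, $i$ and $j$ are uniform on $\{1,\dots,n\}$ and $\{1,\dots,m\}$. In the \emph{online case} their distributions are arbitrary. Mean-variance portfolio selection and policy evaluation both lead to objectives of this shape.

The SARAH-Compositional algorithm of \citet{yuan2019} keeps recursive estimates $\bg_t$, $\bG_t$ and $\bF_t$ of $g(x_t)$, its Jacobian $\partial g(x_t)$, and $\nabla\Phi(x_t)$; see also the conference version \citep{hu2019}. The first two recursions are easy to analyze. The difficulty is in the third, whose increments contain the factor $\bG_t$. Every sampled Jacobian is bounded, but $\bG_t$ is a long sum of differences of such Jacobians and need not obey the same bound.

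We observe that no separate bound on $\bG_t$ is needed. Write
\[
\bG_t=\partial g(x_t)+\big(\bG_t-\partial g(x_t)\big).
\]
The first term is bounded. The second is multiplied only by outer gradients, which are also bounded. Its contribution is therefore a multiple of the Jacobian tracking error, a quantity that the proof has to estimate anyway.

\begin{table}[t]
\centering
\begin{tabular}{|l|l|}
\hline
Analysis & Treatment of the Jacobian estimator\\ \hline\hline
\citet{yuan2019} & bound used without proof\\ \hline
\citet{zhang2019civr} & no bound needed, as $f$ is deterministic\\ \hline
\citet{zhang2019multi}; \citet{yuan2020} & controlled by normalizing the steps\\ \hline
\citet{jiang2022} & projected onto a ball\\ \hline
\citet{jiang2024} & replaced by sampled Jacobians\\ \hline
\textbf{This work} & \textbf{charged to its tracking error}\\ \hline
\end{tabular}
\caption{Analyses of recursive variance reduction for compositional problems. Only the first and last rows concern Algorithm~\ref{alg} itself.}
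\label{table}
\end{table}

\medskip\noindent\textbf{Related Works }
Stochastic gradient methods for \eqref{eq:problem} were developed by \citet{wang2017}, and SVRG-type methods by \citet{lian2017} and \citet{huo2018}. The recursive estimator is due to \citet{nguyen2017a}. For a single expectation, \citet{fang2018} obtained the rates $\sqrt n\,\ep^{-2}$ and $\ep^{-3}$ with normalized steps, and \citet{wang2019} did so with a constant stepsize. Such proofs combine a martingale variance bound \citep{nguyen2017a,fang2018} with a descent inequality \citep{nguyen2017b}; \citet{li2021} gives a particularly short one. We use both tools and reprove them.

Table~\ref{table} lists the closest compositional analyses. \citet{zhang2019civr} obtain both rates with a constant stepsize when $f$ is deterministic, so that the third recursion is absent. \citet{zhang2019multi} treat any number of stochastic levels using normalized steps. The missing bound on $\|\bG_t\|$ in \citet{yuan2019} was pointed out by \citet[footnote~1]{yuan2020}, who also adopt normalization. \citet{jiang2022,jiang2024} use different estimators. We know of no earlier complete proof for the unmodified algorithm. Our split of the gradient error into three parts is taken from \citet{yuan2019}.

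\medskip\noindent\textbf{Contributions }
First, we prove both complexity rates in mean square, with a stepsize independent of $\ep$, $n$ and $m$ (Theorems~\ref{theo:finite} and~\ref{theo:online}, Corollary~\ref{coro}). One pointwise inequality and one variance lemma replace the three error lemmas of the original proof. The argument needs no normalization, projection, or control of individual step lengths.

Second, we show that the original theorems cannot be proved as printed, because their stepsize is too large for some admissible mini-batch sizes (Proposition~\ref{prop:counter}). Our theorems cover all mini-batch sizes with a corrected stepsize.

For very small mini-batches, our result falls short of the original claim. There we obtain the stated oracle count only outside an event of probability $\cO((n+m)^{-1/2})$, or $\cO(\ep)$ in the online case (Proposition~\ref{prop:small}).

\medskip\noindent\textbf{Notational Conventions }
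We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. A mini-batch in a subscript denotes an average, as in $g_{\cS}=|\cS|^{-1}\sum_{j\in\cS}g_j$. The symbol $\cO(\cdot)$ hides the constants that appear in the assumptions.

\medskip\noindent\textbf{Organization }
\S\ref{sec:algo} recalls the algorithm, \S\ref{sec:rates} states the results, \S\ref{sec:counter} gives the counterexample, and \S\ref{sec:conclusion} concludes. The convergence proofs are in \S\ref{sec:proofs}, and the variance lemma is proved in \S\ref{sec:aux}.

\section{SARAH for Stochastic Compositional Optimization}\label{sec:algo}

The oracle, the assumptions and the algorithm in this section are those of \citet{yuan2019}.

\begin{definition}[IFO]
One call to the Incremental First-order Oracle evaluates either $(g_j(x),\partial g_j(x))$ for one pair $(j,x)$, or $(f_i(y),\nabla f_i(y))$ for one pair $(i,y)$.
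\end{definition}

\begin{assumption}[Finite gap]\label{as:gap}
The gap $\Delta=\Phi(x_0)-\inf\Phi$ is finite.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
For all indices and arguments,
\[
\|\partial g_j(x)-\partial g_j(x')\|_F\le L_g\|x-x'\|,\qquad
\|\nabla f_i(y)-\nabla f_i(y')\|\le L_f\|y-y'\|.
\]
\end{assumption}

\begin{assumption}[Boundedness]\label{as:bounded}
For all indices and arguments, $\|\partial g_j(x)\|\le M_g$ and $\|\nabla f_i(y)\|\le M_f$.
\end{assumption}

The four constants are positive, and we exclude the trivial case $\Delta=0$. Each $g_j$ is $M_g$-Lipschitz, and the means $f$ and $g$ inherit all of these bounds. We abbreviate
\[
a=M_g^2L_f,\qquad b=M_fL_g,\qquad L_\Phi=a+b.
\]

In Algorithm~\ref{alg}, all indices are drawn independently with replacement, so the mini-batch sizes need not be limited by $m$ or $n$. An iteration $t$ divisible by $q$ is called a \emph{restart}. Its IFO cost is at most $N$, where $N=2m+n$ in the finite-sum case and $N=S_1^L+S_2^L+S_3^L$ in the online case. Any other iteration costs at most $2\bar S$, where $\bar S=S_1+S_2+S_3$.

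\begin{algorithm}[t]
\caption{SARAH-Compositional \citep{yuan2019}}\label{alg}
\begin{algorithmic}
\FOR{$t=0,\dots,T-1$}
\IF{$q$ divides $t$}
\STATE Draw $\cS_1,\cS_2,\cS_3$ of sizes $S_1^L,S_2^L,S_3^L$ (finite-sum case: take the full index sets)
\STATE $\bg_t=g_{\cS_1}(x_t)$,\quad $\bG_t=\partial g_{\cS_2}(x_t)$,\quad $\bF_t=\bG_t^\top\nabla f_{\cS_3}(\bg_t)$
\ELSE
\STATE Draw $\cS_1,\cS_2,\cS_3$ of sizes $S_1,S_2,S_3$, in this order
\STATE $\bg_t=\bg_{t-1}+g_{\cS_1}(x_t)-g_{\cS_1}(x_{t-1})$
\STATE $\bG_t=\bG_{t-1}+\partial g_{\cS_2}(x_t)-\partial g_{\cS_2}(x_{t-1})$
\STATE $\bF_t=\bF_{t-1}+\bG_t^\top\nabla f_{\cS_3}(\bg_t)-\bG_{t-1}^\top\nabla f_{\cS_3}(\bg_{t-1})$
\ENDIF
\STATE $x_{t+1}=x_t-\eta\bF_t$
\ENDFOR
\RETURN $\widetilde x$, drawn uniformly from $x_0,\dots,x_{T-1}$
\end{algorithmic}
\end{algorithm}

\section{Convergence Rate Analysis}\label{sec:rates}

We begin with the finite-sum case, where the restarts are exact.

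\begin{theorem}[Finite-sum case]\label{theo:finite}
Let Assumptions~\ref{as:gap}--\ref{as:bounded} hold. For any positive integers $q,S_1,S_2,S_3$, put
\begin{equation}\label{eq:So}
S_o=\frac{a^2}{S_1}+\frac{\lambda b^2}{S_2}+\frac{2L_\Phi^2}{S_3},\qquad \lambda=1+\frac{8q}{S_3},
\end{equation}
and run Algorithm~\ref{alg} with
\begin{equation}\label{eq:eta}
\eta=\frac{1}{\max\big(\sqrt{6S_oq},\,2L_\Phi\big)},\qquad T=\Big\lceil\frac{2\Delta}{\eta\ep^2}\Big\rceil .
\end{equation}
Then $\EE\|\nabla\Phi(\widetilde x)\|^2\le\ep^2$, and the number of IFO calls is at most
\begin{equation}\label{eq:IFO}
N+\Big(\frac Nq+2\bar S\Big)\frac{2\Delta}{\eta\ep^2}.
\end{equation}
\end{theorem}

If $q=N/\bar S$ and $3S_oq\ge2L_\Phi^2$, then \eqref{eq:IFO} equals $N+\sqrt{216\,N\bar SS_o}\,\Delta/\ep^2$. This is the bound of \citet{yuan2019}, with $S_o$ in place of their
\begin{equation}\label{eq:old}
S_o^{\rm old}=\Big(1+\frac2{S_3}\Big)\Big(\frac{a^2}{S_1}+\frac{b^2}{S_2}\Big).
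\end{equation}
We show in \S\ref{sec:counter} that \eqref{eq:old} cannot be kept.

In the online case the restarts are noisy, and we need variance bounds.

\begin{assumption}[Finite variance]\label{as:var}
There are $H_1,H_2,H_3>0$ such that, for all $x$ and $y$,
\[
\EE\|\nabla f_i(y)-\nabla f(y)\|^2\le H_1,\quad
\EE\|\partial g_j(x)-\partial g(x)\|_F^2\le H_2,\quad
\EE\|g_j(x)-g(x)\|^2\le H_3.
\]
\end{assumption}

\citet{yuan2019} state the middle bound in operator norm but use it in Frobenius norm. We follow their proof, as do \citet{yuan2020}. The operator-norm version implies ours with $H_2$ multiplied by $\min(d,l)$.

\begin{theorem}[Online case]\label{theo:online}
Let Assumptions~\ref{as:gap}--\ref{as:bounded} and~\ref{as:var} hold. For any positive integers $q,S_1,S_2,S_3$, run Algorithm~\ref{alg} with \eqref{eq:So}, \eqref{eq:eta} and
\begin{equation}\label{eq:large}
S_1^L=\Big\lceil\frac{9H_3M_g^2L_f^2}{\ep^2}\Big\rceil,\qquad
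S_2^L=\Big\lceil\frac{9\lambda H_2M_f^2}{\ep^2}\Big\rceil,\qquad
S_3^L=\Big\lceil\frac{9H_1M_g^2}{\ep^2}\Big\rceil .
\end{equation}
Then $\EE\|\nabla\Phi(\widetilde x)\|^2\le2\ep^2$, and the number of IFO calls is at most \eqref{eq:IFO}.
\end{theorem}

The \emph{original restart sizes} of \citet{yuan2019} have $3$ in place of $9$ and $9\lambda$, without rounding. Their sum is $D_0/\ep^2$, where $D_0=3(H_3M_g^2L_f^2+H_2M_f^2+H_1M_g^2)$.

Taking $S_3=q$ fixes $\lambda=9$, so that $N$ does not depend on $q$. This choice gives both rates.

\begin{corollary}[Batch size, finite-sum and online case]\label{coro}
In either theorem, take $S_1=S_2=S_3=q=\lceil\sqrt{N/12}\,\rceil$. Then $\eta$ depends only on $a$ and $b$, and the number of IFO calls is at most
\[
N+85\sqrt N\,L_\Phi\Delta/\ep^2 .
\]
In the finite-sum case this is $\cO(n+m+(n+m)^{1/2}\ep^{-2})$. In the online case $N\le3+27D_0/\ep^2$, and the bound is $\cO(\ep^{-3})$ for $\ep\le1$.
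\end{corollary}

For small mini-batches, the factor $\lambda$ is large. The following supplement removes it at the price of an exceptional event. Define the restart errors and their weighted sum by
\begin{equation}\label{eq:omega}
\omega_g=\frac{H_3}{S_1^L},\quad \omega_G=\frac{H_2}{S_2^L},\quad \omega_F=\frac{M_g^2H_1}{S_3^L},\qquad
\omega=M_g^2L_f^2\,\omega_g+\lambda M_f^2\,\omega_G+\omega_F .
\end{equation}
In the finite-sum case, set all four to zero.

\begin{proposition}[Small mini-batches]\label{prop:small}
Under the assumptions of either theorem, take any $q$ and any mini-batch and restart sizes, and define $S_o$ and $\omega$ with $\lambda=1$. Let $\eta>0$ satisfy $\eta L_\Phi+3S_oq\eta^2\le\frac{11}{12}$, and let $T=\lceil2\Delta/(\eta\ep^2)\rceil$. Then the IFO bound \eqref{eq:IFO} holds, and there is an event $\cE$ such that
\[
\EE\big[\|\nabla\Phi(\widetilde x)\|^2\mathbf 1_{\cE}\big]\le\ep^2+3\omega,\qquad
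\PP(\cE^c)\le\frac{9}{M_g^2}\bigg(\Big\lceil\frac Tq\Big\rceil\omega_G+\frac{12L_g^2\,\eta\,(2\Delta+3\eta T\omega)}{S_2}\bigg).
\]
\end{proposition}

For example, let $S_1=S_2=S_3=S$, suppose that $q=N/(3S)$ is an integer with $q\ge16S$, and take $\eta=S/\sqrt{6(a^2+b^2)N}$. Since $L_\Phi^2\le2(a^2+b^2)$, we have $3S_oq\eta^2\le\frac56$ and $\eta L_\Phi\le\frac1{12}$. The proposition applies, and \eqref{eq:IFO} equals
\[
N+\sqrt{1944\,(a^2+b^2)N}\;\Delta/\ep^2 .
\]
For $S=1$ these are exactly the stepsize and the single-sample count of \citet{yuan2019}.

In the finite-sum case, this choice has $\PP(\cE^c)=\cO(N^{-1/2})$ for every $\ep$. In the online case with the original restart sizes, $\omega=\ep^2$, so the bound on $\cE$ is $4\ep^2$. Moreover $\lceil T/q\rceil=\cO(\ep^{-1})$, $\omega_G=\cO(\ep^2)$, $\eta/S=\cO(\ep)$ and $\eta T\omega=\cO(1)$, which give $\PP(\cE^c)=\cO(\ep)$. Since $\|\nabla\Phi\|\le M_fM_g$, the online output satisfies $\EE\|\nabla\Phi(\widetilde x)\|=\cO(\ep)$ with no event excluded.

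\section{A Counterexample to the Original Stepsize}\label{sec:counter}

The original theorems take $q=N/\bar S$, use $S_o^{\rm old}$ in \eqref{eq:eta}, and use the original restart sizes. They assert $\EE\|\nabla\Phi(\widetilde x)\|^2\le\ep^2$ in the finite-sum case for all $S_1,S_2\le m$ and $S_3\le n$, and the bound $2\ep^2$ in the online case. Both assertions fail by an unbounded factor.

\begin{proposition}\label{prop:counter}
For every positive multiple $k$ of $9$, there is an instance, with constants independent of $k$, on which the original prescription with $S_1=S_2=9k$ and $S_3=1$ gives
\[
\EE\|\nabla\Phi(\widetilde x)\|^2\ge(k/700-2)\,\ep^2
\]
in both cases. The side condition $3S_o^{\rm old}q\ge2L_\Phi^2$ of the original IFO bounds also holds.
\end{proposition}

\begin{proof}
Let $d=l=1$, $x_0=0$ and $m=n=\ep^{-2}=4k(18k+1)/3$. Put
\[
g_j(x)=x,\qquad f_i(0)=0,\qquad f_i'(y)=1+h_i\max(-2,\min(y,2)),
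\]
where half of the $h_i$ equal $\frac12$ and half equal $1$. Then $\Phi$ is convex and equals $x+\frac38x^2$ on $[-2,2]$, so $\Delta=\frac23$. The assumptions hold with $M_g=L_f=1$, $M_f=3$, $L_g=H_1=H_3=\frac13$ and $H_2=\frac1{27}$. Hence $a=b=1$, and in both cases
\[
N=3\ep^{-2},\qquad q=4k,\qquad 3S_o^{\rm old}q=8=2L_\Phi^2,\qquad \eta=\tfrac14,\qquad T=\tfrac{16}{3}\ep^{-2}\ge q .
\]

We have $\bg_t=x_t$, $\bG_t=1$ and $\bF_0=1$. Let $\bar h_t\in[\frac12,1]$ be the mean of the $h_i$ sampled at iteration $t$. Induction on $1\le t<q$ gives
\[
\bF_t=(1-\eta\bar h_t)\bF_{t-1}\in\big[0,(1-\eta/2)^t\big],\qquad x_{t+1}=-\eta\sum_{s\le t}\bF_s\in[-2,0].
\]
During this epoch, the error $e_t=\bF_t-\Phi'(x_t)$ is a martingale with $e_0=0$ and increments $-\eta(\bar h_t-\frac34)\bF_{t-1}$. Thus $\EE e_t^2\ge\EE e_1^2=\eta^2/(16S_3)$ for $1\le t<q$. Using $\Phi'(x_t)^2\ge\frac12e_t^2-\bF_t^2$ and $\sum_{t<q}\bF_t^2\le2/\eta$, we get
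\begin{equation}\label{eq:lower}
\EE\,\Phi'(\widetilde x)^2\ge\frac1T\bigg(\frac{(q-1)\eta^2}{32S_3}-\frac2\eta\bigg).
\end{equation}
The right side equals $\frac{3\ep^2}{16}\big(\frac{4k-1}{512}-8\big)\ge(k/700-2)\ep^2$.
\end{proof}

The same instance rules out the optimized batch sizes recommended by \citet{yuan2019}. Up to rounding, these are $S_1=S_2=\sqrt{6N}/4$ and $S_3=(6N)^{1/4}$. They give $\eta\to\frac14$ and $q/S_3\to\infty$ as $k\to\infty$, so \eqref{eq:lower} is again an unbounded multiple of $\ep^2$.

This failure is separate from the missing bound on $\bG_t$, which equals $1$ here. It comes from the original lemma on the $\bF$-iteration. That lemma is stated with the coefficient $\frac2{S_3}(a^2/S_1+b^2/S_2)$, whereas its proof arrives at $\frac2{S_3}(a^2+b^2)$.

\section{Conclusion}\label{sec:conclusion}

Unmodified SARAH-Compositional attains both of its announced rates. Once the Jacobian estimator is compared with the true Jacobian, the usual one-level argument applies with one extra term. The dependence of the stepsize on the mini-batch sizes has to be corrected. We do not know whether the exceptional event in Proposition~\ref{prop:small} can be removed.

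\appendix

\section{Detailed Analysis of the Convergence Theorems}\label{sec:proofs}

All the results of \S\ref{sec:rates} follow from one inequality. Let $\cF_t$ be generated by the samples of iterations $0,\dots,t$, with $\cF_{-1}$ trivial. For a stopping time $\tau\in\{0,\dots,T-1\}$ and a nonnegative process $Z_t$, write
\[
\avg{Z_t}=\frac1T\,\EE\sum_{t=0}^{\tau}Z_t .
\]
The two theorems use only $\tau=T-1$, for which this is the ordinary time average. A random $\tau$ is needed only for Proposition~\ref{prop:small}.

\begin{lemma}\label{lemm:key}
For every $\eta>0$, with $S_o$ and $\omega$ as in \eqref{eq:So} and \eqref{eq:omega},
\begin{equation}\label{eq:key}
\avg{\|\nabla\Phi(x_t)\|^2}+\big(1-\eta L_\Phi-3S_oq\eta^2\big)\avg{\|\bF_t\|^2}\le\frac{2\Delta}{\eta T}+3\omega .
\end{equation}
If $\|\bG_t-\partial g(x_t)\|_F\le M_g/3$ for all $t<\tau$, then \eqref{eq:key} also holds with $\lambda=1$.
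\end{lemma}

\subsection{Proof of Theorems~\ref{theo:finite} and~\ref{theo:online}}

Take $\tau=T-1$, so that the first term of \eqref{eq:key} is $\EE\|\nabla\Phi(\widetilde x)\|^2$. By \eqref{eq:eta}, both $\eta L_\Phi$ and $3S_oq\eta^2$ are at most $\frac12$, and $2\Delta/(\eta T)\le\ep^2$. Hence $\EE\|\nabla\Phi(\widetilde x)\|^2\le\ep^2+3\omega$. In the finite-sum case $\omega=0$, and in the online case \eqref{eq:large} gives $3\omega\le\ep^2$.

There are at most $1+(T-1)/q$ restarts and at most $T-1$ other iterations. Since $T-1\le2\Delta/(\eta\ep^2)$, this proves \eqref{eq:IFO}. \qed

\subsection{Proof of Lemma~\ref{lemm:key}}

We use the following form of the standard variance bound \citep{nguyen2017a,fang2018}.

\begin{lemma}[Error of a recursive estimator]\label{lemm:track}
Let $z_t$ and $\bar z_t$ be adapted sequences in a Euclidean space, and put $e_t=z_t-\bar z_t$. Suppose that:
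\begin{itemize}
\item at restarts, $\EE[\|e_t\|^2\mid\cF_{t-1}]\le\omega_z$;
\item at other times, $z_t-z_{t-1}$ is a mini-batch average of $S$ vectors. Given all earlier mini-batches, these are independent, have mean $\bar z_t-\bar z_{t-1}$, and have norm at most an $\cF_{t-1}$-measurable number $\delta_t$.
\end{itemize}
Then, with any $\delta_t\ge0$ at restarts,
\[
\avg{\|e_t\|^2}\le\omega_z+\frac qS\avg{\delta_t^2}.
\]
\end{lemma}

Define the three errors
\[
u_t=M_gL_f\|\bg_t-g(x_t)\|,\qquad v_t=M_f\|\bG_t-\partial g(x_t)\|_F,\qquad w_t=\|\bF_t-\bG_t^\top\nabla f(\bg_t)\|,
\]
and the step length $r_t=\|x_t-x_{t-1}\|=\eta\|\bF_{t-1}\|$. With $r_0=v_{-1}=0$, a shift of the index gives
\begin{equation}\label{eq:shift}
\avg{r_t^2}\le\eta^2\avg{\|\bF_t\|^2},\qquad \avg{v_{t-1}^2}\le\avg{v_t^2}.
\end{equation}
These averages are finite, since $\bG_t$ and then $\bF_t$ are finite sums of bounded terms.

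\medskip\noindent\emph{(i) A pointwise inequality.}
Let $h$ be $f$ or any $f_i$, and let $J=\partial g(x)$ for some $x$. For all matrices $G,G'$ and points $y,y'$,
\[
G^\top\nabla h(y)-G'^\top\nabla h(y')=(G-G')^\top\nabla h(y)+\big(J+(G'-J)\big)^\top\big(\nabla h(y)-\nabla h(y')\big).
\]
By Assumptions~\ref{as:smooth} and~\ref{as:bounded}, the norm of this vector is at most
\begin{equation}\label{eq:point}
M_f\|G-G'\|_F+M_gL_f\|y-y'\|+\|G'-J\|_F\,\min\big(2M_f,\,L_f\|y-y'\|\big).
\end{equation}
For $h=f$ and $(G',y')=(J,g(x))$, the last term vanishes and $G'^\top\nabla h(y')=\nabla\Phi(x)$. Taking $(G,y)=(\partial g(x'),g(x'))$ shows that $\nabla\Phi$ is $L_\Phi$-Lipschitz. Taking $x=x_t$ and $(G,y)=(\bG_t,\bg_t)$ shows that
\begin{equation}\label{eq:split}
\|\bF_t-\nabla\Phi(x_t)\|\le u_t+v_t+w_t .
\end{equation}

\medskip\noindent\emph{(ii) The three errors.}
We apply Lemma~\ref{lemm:track} to $\bg_t$, $\bG_t$ and $\bF_t$, with targets $g(x_t)$, $\partial g(x_t)$ and $\bG_t^\top\nabla f(\bg_t)$. Matrices carry the Frobenius norm. The restart errors are at most $\omega_g$, $\omega_G$ and $\omega_F$. For the last of these, note that at a restart $\bG_t$ is an average of Jacobians, so $\|\bG_t\|\le M_g$.

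At any other time, the vectors averaged in the first two recursions have norms at most $M_gr_t$ and $L_gr_t$. The same bounds hold for their averages $\bg_t-\bg_{t-1}$ and $\bG_t-\bG_{t-1}$. For the third recursion, \eqref{eq:point} with $J=\partial g(x_{t-1})$ therefore gives
\begin{equation}\label{eq:incr}
\big\|\bG_t^\top\nabla f_i(\bg_t)-\bG_{t-1}^\top\nabla f_i(\bg_{t-1})\big\|
\le\delta_t:=L_\Phi r_t+v_{t-1}\min\big(2,\,L_fM_gr_t/M_f\big).
\end{equation}
The vectors on the left have the required conditional mean, because $\cS_3$ is drawn after $\bg_t$ and $\bG_t$ are determined.

The first entry of the minimum yields $\delta_t^2\le2L_\Phi^2r_t^2+8v_{t-1}^2$. Put $V=q\eta^2\avg{\|\bF_t\|^2}$. Lemma~\ref{lemm:track} and \eqref{eq:shift} now give
\begin{gather*}
\avg{u_t^2}\le M_g^2L_f^2\omega_g+\frac{a^2}{S_1}V,\qquad
\avg{v_t^2}\le M_f^2\omega_G+\frac{b^2}{S_2}V,\\
\avg{w_t^2}\le\omega_F+\frac{2L_\Phi^2}{S_3}V+(\lambda-1)\avg{v_t^2}.
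\end{gather*}
Under the extra hypothesis of Lemma~\ref{lemm:key}, the second entry of the minimum yields $\delta_t^2\le(L_\Phi+a/3)^2r_t^2\le2L_\Phi^2r_t^2$ for $t\le\tau$. The three bounds then hold with $\lambda=1$. In either case, adding them and using \eqref{eq:split} gives
\begin{equation}\label{eq:error}
\avg{\|\bF_t-\nabla\Phi(x_t)\|^2}\le3\avg{u_t^2+v_t^2+w_t^2}\le3\omega+3S_oV .
\end{equation}

\medskip\noindent\emph{(iii) Descent.}
Since $\nabla\Phi$ is $L_\Phi$-Lipschitz,
\begin{align*}
\frac2\eta\big(\Phi(x_t)-\Phi(x_{t+1})\big)
&\ge2\nabla\Phi(x_t)^\top\bF_t-\eta L_\Phi\|\bF_t\|^2\\
&=\|\nabla\Phi(x_t)\|^2+(1-\eta L_\Phi)\|\bF_t\|^2-\|\bF_t-\nabla\Phi(x_t)\|^2 .
\end{align*}
The sum of the left side over $t\le\tau$ is at most $2\Delta/\eta$. Take expectations, divide by $T$, and insert \eqref{eq:error} to obtain \eqref{eq:key}. \qed

\subsection{Proof of Corollary~\ref{coro}}

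Here $S_oq=a^2+9b^2+2L_\Phi^2\le11L_\Phi^2$, so $1/\eta\le\sqrt{66}\,L_\Phi$. Put $\rho=\sqrt{N/12}$. Since $N\ge3$, we have $\rho\le q\le2\rho$. On this interval the convex function $N/q+6q$ is at most its common endpoint value $18\rho=\sqrt{27N}$. Substitute in \eqref{eq:IFO} and use $2\sqrt{66\cdot27}<85$. The online bound on $N$ follows from \eqref{eq:large} with $\lambda=9$. \qed

\subsection{Proof of Proposition~\ref{prop:small}}

The oracle count is the same as before. Put $e_t=\bG_t-\partial g(x_t)$ and $e_{-1}=0$. Let $\cE$ be the event that $\|e_t\|_F\le M_g/3$ for all $t<T$. Let $\tau$ be the first time this inequality fails, with $\tau=T-1$ on $\cE$. Lemma~\ref{lemm:key} with $\lambda=1$ gives
\[
\avg{\|\nabla\Phi(x_t)\|^2}+\frac1{12}\avg{\|\bF_t\|^2}\le\frac{2\Delta}{\eta T}+3\omega .
\]
The first term is at least $\EE[\|\nabla\Phi(\widetilde x)\|^2\mathbf 1_\cE]$, which proves the first bound.

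Given $\cF_{t-1}$, the mean of $\|e_t\|_F^2-\|e_{t-1}\|_F^2$ is at most $\omega_G$ at restarts. At other times it is at most $L_g^2r_t^2/S_2$, by \eqref{eq:onestep} below. Since $\{t\le\tau\}\in\cF_{t-1}$, summing over $t\le\tau$ gives
\[
\EE\|e_\tau\|_F^2\le\Big\lceil\frac Tq\Big\rceil\omega_G+\frac{L_g^2\eta^2T}{S_2}\avg{\|\bF_t\|^2}
\le\Big\lceil\frac Tq\Big\rceil\omega_G+\frac{12L_g^2\,\eta\,(2\Delta+3\eta T\omega)}{S_2}.
\]
On $\cE^c$ we have $\|e_\tau\|_F>M_g/3$, so Markov's inequality proves the second bound. \qed

\section{Detailed Proof of the Auxiliary Lemma}\label{sec:aux}

\begin{proof}[Proof of Lemma~\ref{lemm:track}]
Suppose that $t$ is not a restart. Given all earlier mini-batches, $e_t-e_{t-1}$ is an average of $S$ independent centered vectors, each of variance at most $\delta_t^2$. Therefore
\begin{equation}\label{eq:onestep}
\EE\big[\|e_t\|^2\mid\cF_{t-1}\big]\le\|e_{t-1}\|^2+\delta_t^2/S .
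\end{equation}
Put $p_t=\EE[\mathbf 1_{t\le\tau}\|e_t\|^2]$ and $c_t=\EE[\mathbf 1_{t\le\tau}\delta_t^2]/S$. The event $\{t\le\tau\}$ lies in $\cF_{t-1}$ and is contained in $\{t-1\le\tau\}$. Hence $p_t\le\omega_z$ at restarts, and $p_t\le p_{t-1}+c_t$ otherwise. Unroll this recursion back to the last restart. Each $c_s$ then appears in the bounds for at most $q$ values of $t$, so
\[
\sum_{t<T}p_t\le T\omega_z+q\sum_{t<T}c_t .
\]
Dividing by $T$ completes the proof.
\end{proof}

\end{document}
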